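# Time-dependent distributions in Markovian fluid models with two boundaries, at a cost subpolynomial in the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the joint distribution of the level at a fixed time $\theta$ and of its minimum and maximum over $[0,\theta]$, for Markovian fluid queues and random walks with finitely many phases and nonzero rates. Dendievel and Latouche approximate such distributions by replacing $\theta$ with an Erlang variable. We keep $\theta$ deterministic and give an approximation whose explicit error bound does not depend on the levels, the fluid rates or the number of phases. For rational data with $d$ distinct speeds, an error at most $\varepsilon$ costs
$$\min\Big\{(\log 1/\varepsilon)^{d-1},\ \exp\sqrt{\tfrac12\log d\,\log 1/\varepsilon}\Big\}$$
bit operations, times a polynomial in the size of the data, in $\log1/\varepsilon$, and in the product of $\theta$ and the largest transition rate. In contrast, a matrix-exponential horizon chosen independently of the levels needs order $\Omega(\varepsilon^{-1/2})$ on a two-phase example. We also show that the degree of the polynomial bound for fixed $d$ cannot be made independent of $d$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

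**Keywords:** Markov modulated fluid, distribution in finite time, joint distribution, two boundaries, error bounds, complexity.

## 1 Introduction

The stationary behavior of Markovian fluid models has been well understood since the work of Rogers [19] and Asmussen [4]. Their behavior over a finite interval is harder to compute, particularly when the level is constrained from both sides. That case is our subject.

One may picture a tank whose net inflow is set by a Markov chain $\{\varphi(t)\}$, the *phase*, with finite state space $\mathcal S$ and generator $A$. In phase $j$ the level changes at rate $c_j\ne0$, and we call $|c_j|$ the *speed*. The *random walk* and the *fluid queue* started from level $a$ are
$$X(t)=a+\int_0^tc_{\varphi(u)}\,du,\qquad Z(t)=X(t)-\min\Big\{0,\min_{u\le t}X(u)\Big\}.$$
We write $m(t),M(t)$ for the minimum and maximum of $X$ over $[0,t]$, and $m_0(t),M_0(t)$ for those of $Z$.

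Dendievel and Latouche [11], following Asmussen et al. [5] and Ramaswami et al. [18], replace the horizon $\theta$ by an Erlang variable. They obtain the distribution of the level jointly with either extremum, and their convergence statement gives no rate. Their most involved results, Theorems 5.6 and 5.8, concern $M_0$ and $(M_0,Z)$, where two boundaries interact.

Akar et al. [3] later replaced the Erlang variable by a concentrated matrix-exponential one, and Battagliola and Peralta [7] determined the least variable such horizons with real spectrum. Laplace transforms for models with two boundaries are given by Ahn et al. [2] and Bean et al. [8]. Their inversion is delicate because the distributions are not smooth in time: Bhaumik et al. [9] report a loss of accuracy near the discontinuities, both for inversion and for finite differences. Strong error bounds are available in other situations. Sericola [20], Barbot et al. [6] and Nabli [17] treat the infinite buffer and its busy period by uniformization, and Deniskin and Poloni [12] bound the inversion error for the first return matrix.

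Here we compute the joint distribution of the level and *both* extrema at time $\theta$ itself. Theorem 4.3 gives an error bound that is uniform in the levels and the rates, and holds at the discontinuities too. Theorem 4.4 and Corollary 4.5 show that, for rational data, the cost is smaller than any power of $1/\varepsilon$, up to a fixed polynomial in the size of the data and in $\theta\max_j|A_{jj}|$. We know of no earlier bound of this kind with two boundaries. Proposition 5.1 shows that it is out of reach for Erlang horizons and their matrix-exponential refinements, when these are chosen independently of the levels.

The method is to expand the transform according to the number of crossings of the strip between the boundaries. Each crossing creates new singularities, but it also makes them one degree smoother, *whatever the speeds and the width of the strip*. We therefore invert the first $K$ terms exactly and the remainder by quadrature, and then optimize $K$.

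Several ingredients are borrowed. Series that alternate between two boundaries are classical for Lévy processes; see Kuznetsov et al. [16], Boyarchenko and Levendorskiĭ [10] and the references there. The quadrature is that of Abate and Whitt [1], and removing singularities before inversion is a familiar device. The exact part is summed by the meet-in-the-middle idea of Horowitz and Sahni [14]. The hardness proof is in the spirit of Dyer and Frieze [13].

Section 2 defines the models, and Section 3 expands the first passage matrices. The main results are in Section 4 and the lower bounds in Section 5. Section 6 illustrates the choice of parameters.

## 2 Fluid models

We partition $\mathcal S$ into $\mathcal S_+$ and $\mathcal S_-$ according to the sign of $c_j$, and we partition vectors and matrices accordingly. Put $\delta_j=1/|c_j|$ and $D_\pm=\operatorname{diag}(\delta_j:j\in\mathcal S_\pm)$. The set $\mathcal D=\{\delta_j\}$ has $d$ elements. The norm $\|\cdot\|$ is the maximum absolute row sum, and logarithms are natural.

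We choose the unit of time so that $\theta\ge1$ and $|A_{jj}|\le1$ for all $j$. In terms of the original data, the new horizon is $\max\{1,\theta\max_j|A_{jj}|\}$. Then $P=I+A$ is stochastic, and the phase moves according to $P$ at the *epochs* of a Poisson process $N(t)$ of rate one.

Let $Y(t)$ be a level that moves at rate $c_{\varphi(t)}$ inside $[0,b]$, where $b>0$. Each boundary is of one of two types.

- At a *regulating* boundary, $Y$ rests for as long as the rate points outwards.
- At an *absorbing* boundary, the process is killed as soon as the rate points outwards.

Let $\zeta$ be the killing time. For $a,y\in[0,b]$, $i\in\mathcal S$ and $J\subseteq\mathcal S$, we study
$$p(t)=\mathbb P^a_i[\zeta\ge t,\ Y(t)\le y,\ \varphi(t)\in J].\tag{1}$$
Take $J=\mathcal S$. With two absorbing boundaries, $p(t)=\mathbb P_i^a[m(t)\ge0,M(t)\le b,X(t)\le y]$, and translation gives the joint law of $(m,M,X)$. If $0$ is regulating and $b$ is absorbing, then $p(t)=\mathbb P_i^a[M_0(t)\le b,Z(t)\le y]$. For $x>0$, the events $[m_0(t)\ge x]$ and $[m(t)\ge x]$ coincide, and $Z=X$ on $[0,t]$ when they occur. So (1) also gives the joint law of $(m_0,M_0,Z)$.

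The laws studied in [11] are marginals of these two, obtained by placing a boundary out of reach or by taking $y=b$. Two regulating boundaries give the finite buffer.

Let $\kappa(t)$ be the part of (1) due to paths whose rate stays equal to $c_i$ on $[0,t]$. With $\mathcal I=\{j:c_j=c_i\}$,
$$\kappa(t)=\chi(t)\,\big(e^{tA_{\mathcal I\mathcal I}}\mathbf 1_{J\cap\mathcal I}\big)_i,$$
where $\chi(t)\in\{0,1\}$ indicates whether the deterministic path of rate $c_i$ satisfies $\zeta\ge t$ and $Y(t)\le y$. This explicit function carries all the jumps of $p$.

**Lemma 2.1.** *The function $p-\kappa$ is continuous on $(0,\infty)$.*

*Proof.* Fix $t>0$; almost surely it is not an epoch. By dominated convergence, it suffices to show that the indicator whose mean is $p-\kappa$ is almost surely constant near $t$. This is clear if the rate has not yet changed, if $\zeta<t$, or if $Y$ is resting on a boundary just before $t$.

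Otherwise, condition on $N(t)=n$ and on the successive phases $j_0,\dots,j_n$. The epochs $t_1<\dots<t_n$ have a joint density. With $t_0=0$ and $t_{n+1}=t$,
$$Y(t)=y_0+\sum_{k=r}^nc_{j_k}(t_{k+1}-t_k).$$
Here either $r=0$ and $y_0=a$, or $t_r$ is the end of the last rest, $r\ge1$ and $y_0\in\{0,b\}$. In the first case, the coefficient $c_{j_{k-1}}-c_{j_k}$ of some $t_k$ is nonzero. In the second, $t_r$ has coefficient $-c_{j_r}\neq0$. Hence $Y(t)\notin\{0,y,b\}$ almost surely, and the claim follows. ∎

At a jump of $p$, the central limit theorem shows that Erlang approximations tend to the mean of the two one-sided limits. The continuity used in [11, Lemma 3.3] is therefore a real restriction.

Throughout, $\operatorname{Re}s>0$, and we write
$$z=s+1,\qquad w=1/|z|<1.$$
Let $\tau_-(x)=\inf\{t>0:X(t)<x\}$ and $\tau_+(x)=\inf\{t>0:X(t)>x\}$. For $x\ge0$, define
$$(H_x)_{jk}=\mathbb E^x_j[e^{-s\tau_-(0)};\varphi(\tau_-(0))=k],\qquad(\hat H_x)_{jk}=\mathbb E^0_j[e^{-s\tau_+(x)};\varphi(\tau_+(x))=k],$$
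with $k\in\mathcal S_-$ and $k\in\mathcal S_+$ respectively, and $e^{-s\infty}=0$. Listing the rows of $\mathcal S_+$ first, the strong Markov property gives
$$H_x=\begin{bmatrix}\Psi W_x\\W_x\end{bmatrix},\qquad\hat H_x=\begin{bmatrix}\hat W_x\\\hat\Psi\hat W_x\end{bmatrix},\qquad W_0=I,\quad\hat W_0=I,$$
where $\Psi$ and $\hat\Psi$ are the first return transforms. The next result is known; see [18, Theorem 4], or [11, Theorem 3.2] with $\nu=s$.

**Theorem 2.2.** *For real $s>0$,*
$$D_+P_{+-}+D_+(P_{++}-zI)\Psi+\Psi D_-(P_{--}-zI)+\Psi D_-P_{-+}\Psi=0.\qquad\square$$

Every statement about $\Psi$ and $W_x$ has a counterpart for $\hat\Psi$ and $\hat W_x$, obtained by exchanging the signs.

## 3 Expansion in the number of epochs

The *term of degree $n$* of a first passage transform is the part due to paths with exactly $n$ epochs before the passage. The first lemma is a transform version of the uniformization of the busy period [6]; see also [12]. We include its short proof.

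**Lemma 3.1.** *The term of degree $n$ of $\Psi$ is $z^{-n}\Psi_n$, where $\Psi_0=0$, $\Psi_n\ge0$ and $\sum_n\Psi_n\mathbf 1\le\mathbf 1$. For $n\ge1$,*
$$D_+\Psi_n+\Psi_nD_-=1_{\{n=1\}}D_+P_{+-}+D_+P_{++}\Psi_{n-1}+\Psi_{n-1}D_-P_{--}+\sum_{k+l=n-1}\Psi_kD_-P_{-+}\Psi_l.\tag{2}$$

*Proof.* Fix phases $j_0\in\mathcal S_+,j_1,\dots,j_n\in\mathcal S_-$, and let $\xi\in(0,\infty)^n$ list the first $n$ intervals between epochs. Up to a null set, the return occurs between epochs $n$ and $n+1$ exactly when two conditions hold. First, the levels at the first $n$ epochs exceed the initial level, which confines $\xi$ to a cone. Second, there is no further epoch before the time $\tau(\xi)=\sum_k(1+\delta_{j_n}c_{j_{k-1}})\xi_k$.

These paths contribute a constant times the integral of $e^{-z\tau(\xi)}$ over the cone. For real $z$, this is proportional to $z^{-n}$ by scaling, and the identity extends analytically. Letting $s\downarrow0$ identifies $\Psi_n$ as the probability of a return after exactly $n$ epochs. Equating the coefficients of $z^{1-n}$ in Theorem 2.2 gives (2). ∎

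When the data $A,(c_j),a,b,y,\theta$ are rational, $\ell$ denotes their total length in bits.

**Lemma 3.2.** *The term of degree $n$ of $W_x$ is $z^{-n}F_n(zx)$, where $F_n(x)$ is a linear combination, with matrix coefficients, of the functions $e^{-\delta x}x^q/q!$ for $\delta\in\mathcal D$ and $0\le q\le n$. For rational data, these coefficients and the matrices $\Psi_n$, for $n\le L$, are rational and computable in time polynomial in $\ell$ and $L$.*

*Proof.* Put $V_1=P_{--}$ and $V_l=P_{-+}\Psi_{l-1}$ for $l\ge2$. Write $W^{[n]}_x$ for the term of degree $n$, so that $W^{[0]}_x=e^{-zxD_-}$. For $n\geq1$, condition on the level $\xi$ at the first epoch. The phase then either stays in $\mathcal S_-$ or starts an excursion above $\xi$. Thus
$$W^{[n]}_x=\int_0^xe^{-z(x-\xi)D_-}D_-\sum_{l=1}^nz^{1-l}V_lW^{[n-l]}_\xi\,d\xi .$$
A change of variable gives $W_x^{[n]}=z^{-n}F_n(zx)$, first for real $z$ and then by continuation, where
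$$F_0(x)=e^{-xD_-},\qquad F_n(x)=\int_0^xe^{-(x-\xi)D_-}D_-\sum_{l=1}^nV_lF_{n-l}(\xi)\,d\xi.\tag{3}$$
The convolution of $e^{-\delta'x}$ with $e^{-\delta x}x^q/q!$ is $e^{-\delta x}x^{q+1}/(q+1)!$ if $\delta'=\delta$. Otherwise it is
$$\frac{e^{-\delta'x}}{(\delta-\delta')^{q+1}}-\sum_{r=0}^q\frac{1}{(\delta-\delta')^{q+1-r}}\,\frac{e^{-\delta x}x^r}{r!}.$$
The form of $F_n$ follows by induction.

Recursions (2) and (3) use polynomially many arithmetic operations, so it remains to bound the lengths of the numbers. Let $q_0$ be a common denominator of the $P_{jk}$, the $\delta_j$, and the reciprocals of the nonzero numbers $\delta_j\pm\delta_k$, of length polynomial in $\ell$. By (2), $q_0^{3n}\Psi_n$ is an integer matrix, and the entries of $\Psi_n$ lie in $[0,1]$. Step $n$ of (3) multiplies the common denominator by at most $q_0^{4n}$, and the largest coefficient by at most $2^{n\,\mathrm{poly}(\ell)}$. ∎

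We also need $\boldsymbol\rho=(zI-P)^{-1}\mathbf 1_J$, the Laplace transform of $\mathbb P[\varphi(t)\in J]$. For regulating boundaries, put
$$\begin{aligned}\Upsilon&=(zI-P_{--})^{-1}P_{-+},&\boldsymbol g&=(zI-P_{--})^{-1}(\mathbf 1_J)_-,\\ \hat\Upsilon&=(zI-P_{++})^{-1}P_{+-},&\hat{\boldsymbol g}&=1_{\{y=b\}}(zI-P_{++})^{-1}(\mathbf 1_J)_+.\end{aligned}$$
If $0$ is absorbing, set $\Upsilon=0$ and $\boldsymbol g=0$ instead, and likewise at $b$. In these expressions, the term of degree $n$ is the one with $n$ factors taken from $P$. It carries $z^{-n}$ in the matrices and $z^{-n-1}$ in the vectors. Degrees add in products.

To control truncation in the degree we use a second norm. If the terms of a matrix $F$ are transforms of signed measures $\mu_n$, and those of a vector $\boldsymbol f$ are transforms of functions $f_n$, set
$$\|F\|_*=\Big\|\sum_n2^n\int e^{-3t}|\mu_n|(dt)\Big\|,\qquad\|\boldsymbol f\|_*=\operatorname*{ess\,sup}_{t\ge0}\Big\|\sum_n2^ne^{-3t}|f_n(t)|\Big\|.$$
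Absolute values are taken entrywise. Products correspond to convolutions, so $\|\cdot\|_*$ is submultiplicative. When it is finite, the series of transforms converges for $\operatorname{Re}s>3$.

**Lemma 3.3.** *With or without hats,*
$$\|\Psi\|,\|\Upsilon\|\le w,\qquad\|W_x\|,\|H_x\|\le1,\qquad\|\boldsymbol\rho\|,\|\boldsymbol g\|\le\frac w{1-w}.$$
*The same inequalities hold for $\|\cdot\|_*$, with $w$ replaced by $1/2$.*

*Proof.* Both $\Psi$ and $\Upsilon$ are series in $z^{-n}$, $n\ge1$, whose coefficients are nonnegative and have a substochastic sum. Their norms are therefore at most $w$, and their starred norms at most $\sup_{n\ge1}2^n4^{-n}=1/2$.

For $W_x$ and $H_x$ the first bound is clear. The starred bound follows from optional stopping of the nonnegative martingale $2^{N(t)}e^{-t}$.

For the vectors, sum a geometric series. In the starred case, use $|f_n(t)|\le e^{-t}t^n/n!$. ∎

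## 4 Time-dependent distribution between two boundaries

### 4.1 Preliminaries

Let $\boldsymbol u(x)$ be the Laplace transform of (1) for the initial level $x$, as a vector indexed by the initial phase. Let $\boldsymbol r(x)$ be the transform of $\mathbb P^x[X(t)\le y,\varphi(t)\in J]$. The next lemma is essentially the one-stage case of [11, Theorems 4.1 and 4.5].

**Lemma 4.1.** *One has $\boldsymbol r(x)=H_{x-y}\hat{\boldsymbol h}$ for $x\ge y$, and $\boldsymbol r(x)=\boldsymbol\rho-\hat H_{y-x}\boldsymbol h$ for $x\le y$, where*
$$\boldsymbol h=(I-\Psi\hat\Psi)^{-1}(\boldsymbol\rho_+-\Psi\boldsymbol\rho_-),\qquad\hat{\boldsymbol h}=(I-\hat\Psi\Psi)^{-1}(\boldsymbol\rho_--\hat\Psi\boldsymbol\rho_+).$$

*Proof.* The walk spends zero time at $y$. Conditioning on the first passage across $y$ gives both expressions, with $\hat{\boldsymbol h}=\boldsymbol r_-(y)$ and $\boldsymbol h=\boldsymbol\rho_+-\boldsymbol r_+(y)$. Equating them at $x=y$ gives $\Psi\hat{\boldsymbol h}=\boldsymbol\rho_+-\boldsymbol h$ and $\hat{\boldsymbol h}=\boldsymbol\rho_--\hat\Psi\boldsymbol h$, which we solve. ∎

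To account for the boundaries, define
$$R=(I-\Upsilon\Psi)^{-1}(\Upsilon-\hat\Psi),\qquad\hat R=(I-\hat\Upsilon\hat\Psi)^{-1}(\hat\Upsilon-\Psi),$$
and the following matrices, which act on vectors $\boldsymbol v=(\boldsymbol v_-,\boldsymbol v_+)$:
$$\mathcal H_x=\begin{bmatrix}H_x&\hat H_{b-x}\end{bmatrix},\qquad\Gamma=\begin{bmatrix}I-\Upsilon\Psi&0\\0&I-\hat\Upsilon\hat\Psi\end{bmatrix},\qquad G=\begin{bmatrix}0&R\hat W_b\\\hat RW_b&0\end{bmatrix}.$$
Each factor $G$ represents one crossing of the strip. By Lemma 3.3,
$$\|G\|\le\frac{2w}{1-w^2}.\tag{4}$$
This bound decays like $1/|s|$ and involves neither $b$ nor the speeds.

Let $\tau=\min\{\tau_-(0),\tau_+(b)\}$. We call $\boldsymbol f:[0,b]\to\mathbb C^{\mathcal S}$ *harmonic* if $f_j(x)=\mathbb E_j^x[e^{-s\tau}f_{\varphi(\tau)}(X(\tau))]$ for all $x$ and $j$. Its *boundary data* are
$$\boldsymbol\gamma=\big(\boldsymbol f_-(0)-\Upsilon\boldsymbol f_+(0),\ \boldsymbol f_+(b)-\hat\Upsilon\boldsymbol f_-(b)\big).$$

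**Lemma 4.2.** *The matrix $\Gamma(I-G)$ has an inverse, of norm at most $(1-w)^{-2}$. A harmonic function with boundary data $\boldsymbol\gamma$ equals $\mathcal H_x(I-G)^{-1}\Gamma^{-1}\boldsymbol\gamma$.*

*Proof.* A harmonic function is determined by its exit values $(\boldsymbol f_-(0),\boldsymbol f_+(b))$, and is bounded by their norm. By the strong Markov property, $\boldsymbol f(x)=\mathcal H_x\boldsymbol v$ is harmonic for every $\boldsymbol v$. Its exit values are $B_1\boldsymbol v$, and $(\boldsymbol f_+(0),\boldsymbol f_-(b))=B_2\boldsymbol v$, where
$$B_1=\begin{bmatrix}I&\hat\Psi\hat W_b\\\Psi W_b&I\end{bmatrix},\qquad B_2=\begin{bmatrix}\Psi&\hat W_b\\W_b&\hat\Psi\end{bmatrix}.$$
Since $\|B_1-I\|\le w$, the matrix $B_1$ is invertible, and every harmonic function has this form. Multiplying out, we find
$$\boldsymbol\gamma=B_1\boldsymbol v-\operatorname{diag}(\Upsilon,\hat\Upsilon)B_2\boldsymbol v=\Gamma(I-G)\boldsymbol v.$$
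Harmonicity gives $\|B_2\boldsymbol v\|\le\|B_1\boldsymbol v\|$. Hence $\|\boldsymbol\gamma\|\ge(1-w)\|B_1\boldsymbol v\|\ge(1-w)^2\|\boldsymbol v\|$. ∎

### 4.2 Probability distributions

The processes $Y$ and $X$ agree until $\tau$, so $\boldsymbol u-\boldsymbol r$ is harmonic. We also have
$$\boldsymbol u_-(0)=\boldsymbol g+\Upsilon\boldsymbol u_+(0),\qquad\boldsymbol u_+(b)=\hat{\boldsymbol g}+\hat\Upsilon\boldsymbol u_-(b).$$
At a regulating boundary this follows by conditioning on the end of the rest. At an absorbing one, both sides vanish. The boundary data of $\boldsymbol u-\boldsymbol r$ are therefore
$$\boldsymbol\gamma=\big(\boldsymbol g+\Upsilon\boldsymbol r_+(0)-\boldsymbol r_-(0),\ \hat{\boldsymbol g}+\hat\Upsilon\boldsymbol r_-(b)-\boldsymbol r_+(b)\big).$$
Put $\boldsymbol v_0=\Gamma^{-1}\boldsymbol\gamma$. By Lemma 4.2, for every $K\ge1$ the transform of $p$ is $S_K+E_K$, where
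$$S_K(s)=\Big(\boldsymbol r(a)+\sum_{k=0}^{K-1}\mathcal H_aG^k\boldsymbol v_0\Big)_i,\qquad E_K(s)=\big(\mathcal H_aG^K(I-G)^{-1}\boldsymbol v_0\big)_i.\tag{5}$$

Expand the inverses that occur in $S_K$ as geometric series. By Section 3, the term of degree $n$ of $S_K$ is a finite linear combination of functions $e^{-z\tau}z^{-q}$, with $\tau\ge0$ and $1\le q\le n+1$. We call the number $\tau$ a *delay*. Such a function is the transform of
$$1_{\{t\ge\tau\}}\,e^{-t}\,\frac{(t-\tau)^{q-1}}{(q-1)!}.\tag{6}$$
Let $f_{K,L}(t)$ be the function obtained by inverting, through (6), the terms of degree at most $L$.

**Theorem 4.3.** *Let $K,L,\nu$ be positive integers and let $T\ge2\theta$, with $\omega:=2\pi\nu/T\ge2$. Put $s_k=1/\theta+2\pi\mathrm ik/T$ and*
$$\tilde p=\kappa(\theta)-\kappa(\theta+)+f_{K,L}(\theta)+\frac1T\sum_{k=-\nu}^{\nu}e^{s_k\theta}E_K(s_k).\tag{7}$$
*For every model with nonzero rates, in the time unit of Section 2, for all $a,y\in[0,b]$ and all boundary types,*
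$$|p(\theta)-\tilde p|\le32\Big(\frac43\Big)^Ke^{3\theta}2^{-L}+(6\theta)^{K+4}e^{-T/(2\theta)}+111\Big(\frac4\omega\Big)^K.\tag{8}$$

*Proof.* By Lemmas 3.3 and 4.1,
$$\|\boldsymbol h\|,\|\hat{\boldsymbol h}\|\le\frac w{(1-w)^2},\qquad\|\boldsymbol r(x)\|\le\frac{2w}{(1-w)^2},\qquad\|\boldsymbol\gamma\|\le\frac{4w}{(1-w)^2}.\tag{9}$$
Moreover, $\|\mathcal H_a\|\le2$ and $\|\Gamma^{-1}\|\le(1-w^2)^{-1}$.

*The exact part.* These inequalities and (4) use only Lemma 3.3 and submultiplicativity. They therefore hold for $\|\cdot\|_*$ with $w=1/2$, and
$$\|S_K\|_*\le4+2\cdot\frac{32}3\sum_{k<K}(4/3)^k\le64\,(4/3)^K.$$
The functions (6) are right-continuous, so the essential supremum bounds the values at every $t$. Hence $f_{K,L}$ converges locally uniformly, as $L\to\infty$, to a right-continuous function $f_K$ with transform $S_K$. The difference $|f_K(\theta)-f_{K,L}(\theta)|$ is at most $2^{-L-1}e^{3\theta}\|S_K\|_*$, which gives the first term of (8).

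*The remainder.* From (4), (9) and Lemma 4.2,
$$|E_K(s)|\le\frac{8\cdot2^Kw^{K+1}}{(1-w)^{K+4}}.\tag{10}$$
If $\operatorname{Re}s\ge1/(2\theta)$, then $1-w\ge1/(3\theta)$, and so $|E_K(s)|\le\frac12(6\theta)^{K+4}|z|^{-2}$. As $E_K$ is analytic, the integral
$$e_K(t)=\frac1{2\pi}\int_{\mathbb R}e^{(\sigma+\mathrm i\xi)t}E_K(\sigma+\mathrm i\xi)\,d\xi$$
does not depend on $\sigma\ge1/(2\theta)$. It is continuous in $t$, it vanishes for $t<0$ (let $\sigma\to\infty$), and its transform is $E_K$. Taking $\sigma=1/(2\theta)$ gives
$$|e_K(t)|\le\tfrac14(6\theta)^{K+4}e^{t/(2\theta)}.\tag{11}$$
By uniqueness of transforms, $p=f_K+e_K$ almost everywhere. Taking right limits and using Lemma 2.1, we obtain
$$p(\theta)=\kappa(\theta)-\kappa(\theta+)+f_K(\theta)+e_K(\theta).$$

*The quadrature.* The periodization of $e^{-t/\theta}e_K(t)$ with period $T$ is continuous by (11), and its Fourier coefficients $E_K(s_k)/T$ are summable by (10). Evaluating its Fourier series at $\theta$ gives
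$$\frac1T\sum_{k\in\mathbb Z}e^{s_k\theta}E_K(s_k)=e_K(\theta)+\sum_{j\ge1}e^{-jT/\theta}e_K(\theta+jT).$$
By (11) and $T\ge2\theta$, the last sum is bounded by the second term of (8).

For $|k|>\nu$ we have $w\le T/(2\pi|k|)\le1/2$, and (10) gives $|E_K(s_k)|\le128\cdot4^Kw^{K+1}$. The omitted nodes thus contribute at most
$$\frac{128e}{\pi}\,4^K\int_\omega^\infty\xi^{-K-1}d\xi\le111\,(4/\omega)^K.\qquad∎$$

### 4.3 Cost

Let
$$N_K=\binom{\lfloor K/2\rfloor+d-1}{d-1}$$
be the number of multisets of $\lfloor K/2\rfloor$ elements of $\mathcal D$. In this section, "poly" stands for a fixed polynomial, which does not depend on $d$ or on the model.

**Theorem 4.4.** *For rational data with nonzero rates, for $0<\varepsilon\le1/100$ and every $K\ge1$, the probability $p(\theta)$ can be computed deterministically, with error at most $\varepsilon$, in*
$$\big(N_K+\varepsilon^{-1/K}\big)\,\mathrm{poly}(\ell,\theta,K,\log1/\varepsilon)$$
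*bit operations.*

*Proof.* Each term of (8) is at most $\varepsilon/4$ for suitable
$$L=O(\theta+K+\log1/\varepsilon),\qquad T=O\big(\theta(K\log6\theta+\log1/\varepsilon)\big),\qquad\nu=O(T\varepsilon^{-1/K}).$$
We take $T/2\pi$ to be an integer. It remains to evaluate (7) within $\varepsilon/4$. The terms in $\kappa$ are obtained in polynomial time from the Poisson series of the matrix exponential.

*The nodes.* At $s=s_k$, the terms of degree above $L'$ of a first passage transform have a sum of norm at most $(1+1/\theta)^{-L'}$, because the passage then occurs after epoch $L'$. By Lemma 3.2, we can thus compute $\Psi$, $W_x$ and their counterparts to $\beta$ bits in time polynomial in $\ell,\theta,\beta$ and the length of $s_k$. Only rational arithmetic and scalar exponentials $e^{-zx\delta}$ are needed.

Then $E_K(s_k)$ is obtained from $O(K)$ matrix operations. By Lemmas 3.3 and 4.2, each inverse involved has norm $O(\theta^2)$, so errors are amplified by at most $(2\theta)^{O(K)}$. A polynomial number of bits suffices, and each of the $2\nu+1$ nodes has polynomial cost.

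*The exact part.* For $k\le\lfloor K/2\rfloor$, compute row $i$ of $\mathcal H_aG^k$ and the column $G^k\boldsymbol v_0$, up to degree $L$. Store each as a table of the coefficients of $e^{-z\tau}z^{-q}$, indexed by degree, phase, $q$ and $\tau$.

Every delay is $b$ times a sum of $k$ elements of $\mathcal D$, plus one of the numbers $0$, $a\delta$, $(b-a)\delta$, $y\delta$, $(b-y)\delta$, with $\delta\in\mathcal D$. A table therefore has at most $(4d+1)N_K$ distinct delays. Passing from $k$ to $k+1$, and merging equal delays by sorting, takes $N_K\cdot\mathrm{poly}$ operations. Each coefficient is a sum of at most $2^{\mathrm{poly}}$ products of polynomially many coefficients from Section 3. Hence all of them have a common denominator, and numerators, of polynomial length.

Every $k<K$ can be written as $k_1+k_2$ with $k_1,k_2\le\lfloor K/2\rfloor$, so each term of the sum in (5) is the product of a stored row and a stored column. The term $\boldsymbol r(a)$ is evaluated directly. By (6), the rest of $e^\theta f_{K,L}(\theta)$ consists of polynomially many sums
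$$\sum_{\tau+\tau'\le\theta}\alpha_\tau\alpha'_{\tau'}\frac{(\theta-\tau-\tau')^j}{j!}=\sum_\tau\alpha_\tau\sum_{r=0}^j\frac{(\theta-\tau)^{j-r}}{(j-r)!}\sum_{\tau'\le\theta-\tau}\alpha'_{\tau'}\frac{(-\tau')^r}{r!},$$
where $0\le j\le L$ and $\alpha,\alpha'$ are read from the two tables. Sort the delays $\tau'$ and store the partial sums for each $r$. Each innermost sum is then found by binary search. This gives the rational number $e^\theta f_{K,L}(\theta)$ exactly, in $N_K\cdot\mathrm{poly}$ bit operations. ∎

**Corollary 4.5.** *Under the same assumptions, $p(\theta)$ can be computed with error at most $\varepsilon$ in*
$$\min\Big\{(\log1/\varepsilon)^{d-1},\ \exp\sqrt{\tfrac12\log d\,\log1/\varepsilon}\Big\}\cdot\mathrm{poly}(\ell,\theta,\log1/\varepsilon)$$
*bit operations.*

*Proof.* Write $\lambda=\log1/\varepsilon\geq3$. With $K=\lceil\lambda\rceil$, we have $\varepsilon^{-1/K}\le e$ and $N_K\le(K/2+1)^{d-1}\le\lambda^{d-1}$. This gives the first bound, and the second when $d=1$.

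For $d\ge2$, take $K=\lceil\sqrt{2\lambda/\log d}\,\rceil$. Both $\varepsilon^{-1/K}$ and $N_K\le d^{K/2}$ are then at most $\sqrt d\,\exp\sqrt{\lambda\log d/2}$, and $d\le\ell$. ∎

For every $\eta>0$, we have $\sqrt{\lambda\log d/2}\le\eta\lambda+(\log d)/(8\eta)$. The second bound is therefore at most $\varepsilon^{-\eta}d^{1/(8\eta)}$ times the fixed polynomial.

## 5 Lower bounds

### 5.1 Random horizons

A *rule of order $k$* replaces $p(\theta)$ by $\int_0^\infty p(t)\,\boldsymbol\alpha e^{tQ}\boldsymbol\beta\,dt$. Here $Q$ is a complex matrix of order $k$ with eigenvalues in the open left half-plane, and the vectors $\boldsymbol\alpha,\boldsymbol\beta$ are arbitrary. This class contains Erlang and matrix-exponential horizons, their Richardson extrapolations (the orders add), and inversion formulas with $k$ nodes in the right half-plane. Such rules converge slowly even when $p$ has no jumps.

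**Proposition 5.1.** *Consider a queue that starts empty in a phase of rate $-1$, and moves at rate one to an absorbing phase of rate $+1$. For any fixed rule of order $k$, the supremum over $0<x\le2$ of the error on $\mathbb P[M_0(1)\le x]$ is at least $1/(8(k+1)^2)$.*

*Proof.* Here $\mathbb P[M_0(t)\le x]=\min\{1,e^{x-t}\}$. The true value is $\phi(x)=\min\{1,e^{x-1}\}$, and the rule returns
$$\psi(x)=\text{const}-\boldsymbol\alpha e^{xQ}\int_0^\infty(1-e^{-u})e^{uQ}\boldsymbol\beta\,du.$$
Both are continuous, so we may include $x=0$. Let $\eta=1/(k+1)$ and
$$\nabla f(x)=f(x-\eta)-(1+e^{-\eta})f(x)+e^{-\eta}f(x+\eta).$$
This operator annihilates $1$ and $e^x$. Consider the matrix with entries $\nabla f((j+l+1)\eta)$, for $0\le j,l\le k$. For $f=\phi$, it is $e^{-\eta}-1$ times a permutation matrix. For $f=\psi$, it has rank at most $k$ and is singular. The two matrices thus differ in norm by at least $1-e^{-\eta}\ge\eta/2$. They also differ by at most $4(k+1)\sup_{[0,2]}|\phi-\psi|$, and the result follows. ∎

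### 5.2 The number of speeds

We now show that the extra factor in Corollary 4.5 reflects a real difficulty, which is already present for the distribution of $M_0$.

Consider a directed graph with $K\ge3$ layers, where $K$ is odd. The first layer is a single vertex $i$, arcs join each layer to the next, and every vertex outside the last layer has a successor. The vertices have integer weights in $[0,B]$, with $B\geq1$. The *path problem* asks whether some path through all the layers has a given total weight $n_*\in[0,KB]$.

Take as phases the vertices, together with an absorbing phase of rate $-1$. From a vertex, $P$ chooses a successor uniformly, and the last layer leads to the absorbing phase. A vertex $j$ has $\delta_j=1+\operatorname{weight}(j)/(KB)$. Its rate is positive in odd layers and negative in even layers. Put $\Phi(t)=\mathbb P_i^0[M_0(t)>1]$.

**Lemma 5.2.** *The path problem can be decided in polynomial time from the values of $\Phi$ at $K+1$ explicit rational times in $[K-1,K+2]$, each given within $\varepsilon=(100|\mathcal S|K^2B)^{-K}$.*

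*Proof.* Let $0$ be regulating and $b=1$ absorbing, so that $\Phi(t)=\mathbb P_i^0[\zeta<t]$ and $\hat R=-\Psi$. The function $\mathbb E^x[e^{-s\zeta}]$ is harmonic, with boundary data $(\mathbf 0,\mathbf 1)$. For large $s$, Lemma 4.2 gives
$$\mathbb E^0_i[e^{-s\zeta}]=\sum_{r\ge0}\big((I+\Psi R)\hat W_1(-\Psi W_1R\hat W_1)^r\mathbf 1\big)_i.$$
Each epoch advances the phase by one layer, and these products end in $\mathcal S_+$. So only degrees up to $K-1$ occur. Since $\Psi$ and $R$ have no term of degree zero, $2r+1\le K$. The terms with $2r+1\le K-2$ have delays at most $(K-2)(1+1/K)<K-1$.

When $2r+1=K$, the summand $\Psi R$ does not contribute, the factors $W_1,\hat W_1$ have degree zero, and the factors $\Psi,R$ have degree one. By (2), the latter have entries
$$z^{-1}P_{jk}\frac{\delta_j}{\delta_j+\delta_k}\qquad\text{and}\qquad z^{-1}P_{jk}\frac{\delta_k}{\delta_j+\delta_k},$$
respectively. This term therefore equals $\pm z^{1-K}\sum_\pi\alpha_\pi e^{-z\tau_\pi}$. The sum runs over the paths $\pi$ through all the layers, and
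$$\tau_\pi=K+\frac{\operatorname{weight}(\pi)}{KB},\qquad\alpha_\pi\ge(3|\mathcal S|)^{1-K}.$$
It follows that on $(K-1,\infty)$ the variable $\zeta$ has density $e^{-t}\psi(t)$, where
$$\psi(t)=\psi_0(t)\pm\sum_\pi\alpha_\pi\frac{(t-\tau_\pi)_+^{K-2}}{(K-2)!}$$
and $\psi_0$ is a polynomial of degree at most $K-2$.

Let $\Delta$ be the forward difference with step $\eta=1/(K^2B)$, and let $t_0=K+n_*/(KB)-K\eta/2$. Write $\beta_k$ for the density of a sum of $k$ independent uniform variables on $[0,1]$. The operator $\Delta^{K-1}$ annihilates $\psi_0$, and it maps $t_+^{K-2}/(K-2)!$ to $\eta^{K-2}\beta_{K-1}(t/\eta+K-1)$. Also, $e^t\Delta\Phi(t)=\int_0^\eta e^{-u}\psi(t+u)\,du$. Hence
$$\big|\Delta^{K-1}[e^t\Delta\Phi](t_0)\big|=\eta^{K-1}\sum_\pi\alpha_\pi\int_0^1e^{-\eta u}\beta_{K-1}\Big(\frac{t_0-\tau_\pi}\eta+u+K-1\Big)du.\tag{12}$$
Each integral lies between $e^{-1}$ and $1$ times $\beta_K\big(K/2+K(n_*-\operatorname{weight}(\pi))\big)$. This value is zero unless $\pi$ has weight $n_*$. In that case it is the maximum of $\beta_K$, which is at least $1/K$.

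Thus (12) is zero if the answer is no, and at least $(3|\mathcal S|K^2B)^{1-K}/(eK)$ if it is yes. The left side involves the values $\Phi(t_0+j\eta)$, $0\le j\le K$, with coefficients of total absolute value at most $2^Ke^{K+2}$. Errors of size $\varepsilon$ change it by less than a quarter of the gap, and the coefficients are needed only to polynomially many bits. ∎

**Theorem 5.3.** *Consider the computation of $\mathbb P_i^0[M_0(\theta)\le1]$ within $\varepsilon$, from rational data, and let* poly *denote a polynomial in $\ell,\theta,\log1/\varepsilon$.*

*(a) If it can be done in time* poly*, then $\mathrm P=\mathrm{NP}$.*

*(b) If it can be done in time $\exp\big(O((\log d\,\log1/\varepsilon)^\alpha)\big)\cdot\mathrm{poly}$, with $0<\alpha<1/2$, then Subset Sum for $n$ integers of $n$ bits can be solved in time $\exp(n^{2\alpha+o(1)})$.*

*(c) If it can be done in time $f(d)\cdot\mathrm{poly}$ for a computable function $f$, then $\mathrm{FPT}=\mathrm W[1]$.*

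*Proof.* In both constructions below, we add a first layer consisting of one vertex of weight zero, and a similar last layer if it is needed to make $K$ odd.

For Subset Sum, give each integer $x$ a layer with two vertices, of weights $0$ and $x$, and join consecutive layers completely. Then $d\le n+1$ and $\log1/\varepsilon=O(n^2)$, while $\ell$ and $\theta$ are polynomial in $n$. Lemma 5.2 gives (b). It also gives (a), since padding with zeros shows that these instances are NP-hard.

For (c), we use the theorem of Jansen et al. [15] that Bin Packing with sizes written in unary is W[1]-hard when parameterized by the number $k$ of bins. Let $C$ be the capacity. If the total size exceeds $kC$, the answer is no. Otherwise, add items of size one until it equals $kC$.

For an item of size $x$, use $k$ parallel chains of $x$ vertices, and give the vertices of chain $r$ the weight $(kC+1)^r$, for $0\le r<k$. Join the end of each chain to the start of every chain of the next item. A path assigns the items to bins, and the digits of its weight in base $kC+1$ are the loads of the bins. A packing therefore exists exactly when some path has weight $C\sum_{r<k}(kC+1)^r$. Here $d\le k+1$, and $\ell,\theta,\log1/\varepsilon$ are polynomial in $kC$. Lemma 5.2 completes the proof. ∎

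Part (b) is only a reduction, and we do not claim that the square root in Corollary 4.5 is optimal. In particular we do not assume the exponential time hypothesis, a refutation of whose counting version has been announced in [21].

## 6 Illustration

Take the asset model of [11, Section 6]. Its rates are $2,-1,10,-10$, so $d=3$. The largest value of $|A_{jj}|$ is $8$ per week, so a horizon of ten weeks becomes $\theta=80$. Substitution in (8) gives the following guarantees, valid for all $a$, $b$, $y$ and all boundary types.

| error below | $K$ | $L$ | $T$ | $\nu$ | $N_K$ |
|---|---|---|---|---|---|
| $10^{-12}$ | 20 | 402 | 28 500 | $10^5$ | 66 |
| $10^{-100}$ | 100 | 730 | 140 000 | $10^6$ | 1326 |

For comparison, on the two-phase model of Proposition 5.1, a fixed rule needs order above $10^{49}$ to reach the second accuracy at every level.

**Remark 6.1. Computational issues.** The table lists a priori values, not the results of experiments. The constants are conservative, and we do not claim an advantage over [3] or [11] when a few digits suffice.

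The coefficients in Lemma 3.2 are large when two speeds are close. This is why the exact part is computed in rational arithmetic, the cost of which is included in Theorem 4.4.

Delays greater than $\theta$ may be discarded at every step. Moreover, $\|W_b\|$ and $\|\hat W_b\|$ are at most $\exp(-b\operatorname{Re}s/\max_j|c_j|)$. If $Kb>\theta\max_j|c_j|$, letting $\sigma\to\infty$ in the definition of $e_K$ gives $e_K(\theta)=0$. The quadrature is thus needed only when the strip can be crossed $K$ times by time $\theta$.

## References

[1] J. Abate and W. Whitt. The Fourier-series method for inverting transforms of probability distributions. *Queueing Systems* 10, 1992.

[2] S. Ahn, A. L. Badescu and V. Ramaswami. Time dependent analysis of finite buffer fluid flows and risk models with a dividend barrier. *Queueing Systems* 55, 2007.

[3] N. Akar, O. Gursoy, G. Horváth and M. Telek. Transient and first passage time distributions of first- and second-order multi-regime Markov fluid queues via ME-fication. *Methodol. Comput. Appl. Probab.* 23, 2021.

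[4] S. Asmussen. Stationary distributions for fluid flow models with or without Brownian noise. *Stochastic Models* 11, 1995.

[5] S. Asmussen, F. Avram and M. Usabel. Erlangian approximations for finite-horizon ruin probabilities. *ASTIN Bulletin* 32, 2002.

[6] N. Barbot, B. Sericola and M. Telek. Distribution of busy period in stochastic fluid models. *Stochastic Models* 17, 2001.

[7] M. L. Battagliola and O. Peralta. Least variable matrix-exponential distributions with real spectrum. arXiv:2608.29143, 2026.

[8] N. G. Bean, M. M. O'Reilly and P. G. Taylor. Hitting probabilities and hitting times for stochastic fluid flows: the bounded model. *Probab. Engrg. Inform. Sci.* 23, 2009.

[9] D. Bhaumik, M. A. A. Boon, D. Crommelin, B. Koren and B. Zwart. Computing first passage times for Markov-modulated fluid models using numerical PDE problem solvers. arXiv:2003.14300, 2020.

[10] S. Boyarchenko and S. Levendorskiĭ. Efficient evaluation of double-barrier options and joint cpdf of a Lévy process and its two extrema. arXiv:2211.07765, 2022.

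[11] S. Dendievel and G. Latouche. Approximations for time-dependent distributions in Markovian fluid models. arXiv:1409.4989, 2014.

[12] N. Deniskin and F. Poloni. Error analysis of Abate–Whitt methods for inverse Laplace transforms and a new algorithm for queuing theory applications. arXiv:2510.14799, 2025.

[13] M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.* 17, 1988.

[14] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *J. ACM* 21, 1974.

[15] K. Jansen, S. Kratsch, D. Marx and I. Schlotter. Bin packing with fixed number of bins revisited. *J. Comput. System Sci.* 79, 2013.

[16] A. Kuznetsov, A. E. Kyprianou and J. C. Pardo. Meromorphic Lévy processes and their fluctuation identities. *Ann. Appl. Probab.* 22, 2012.

[17] H. Nabli. Transient and asymptotic analysis of general Markov fluid models. *Queueing Systems* 47, 2004.

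[18] V. Ramaswami, D. G. Woolford and D. A. Stanford. The Erlangization method for Markovian fluid flows. *Ann. Oper. Res.* 160, 2008.

[19] L. C. G. Rogers. Fluid models in queueing theory and Wiener–Hopf factorization of Markov chains. *Ann. Appl. Probab.* 4, 1994.

[20] B. Sericola. Transient analysis of stochastic fluid models. *Performance Evaluation* 32, 1998.

[21] A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
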